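\documentclass[12pt,reqno]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Examples}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathscr E}
\def\D{\mathscr D}
\def\Sub{\mathscr S}
\def\Ent{{\rm Ent}}
\def\one{\mathbf 1}
\def\bSP{\beta_{\rm SP}}
\def\bSL{\beta_{\rm SL}}
\def\bUS{\beta_{\rm US}}
\def\bUI{\beta_{\rm UI}}

\title{\bf The equivalence of ultracontractivity and a uniform super log-Sobolev
inequality for symmetric Dirichlet forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a symmetric sub-Markov semigroup is ultracontractive if and only if it satisfies the
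inequality obtained from the super log-Sobolev inequality by replacing its two integrals with suprema.
No condition is put on the rate function. The optimal rate function $\beta$ satisfies
$\beta(t)\le\log\|P_t\|_{1\to\infty}\le\beta(s)+\log\frac{8t}{t-s}$ for $0<s<t$, and the order of
$\frac{t}{t-s}$ cannot be improved. We then characterize ultracontractivity of locally uniformly
elliptic symmetric diffusions in $\R^d$, $d\ge2$, by the ground states of subdomains. We also obtain an explicit
necessary and sufficient condition for intrinsic ultracontractivity of Schr\"odinger operators
whose potential is radial, locally bounded and bounded from below.
\end{abstract}

\section{Introduction}

Let $(\E,\D(\E))$ be a symmetric Dirichlet form on $L^2(\mu)$, where $(\Omega,\mathscr F,\mu)$ is a
$\sigma$-finite measure space. Denote its generator by $(L,\D(L))$ and its semigroup by $P_t=e^{tL}$.
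We write $\mu(f):=\int_\Omega f\,d\mu$ and $\Ent_\mu(f^2):=\mu\big(f^2\log (f^2/\mu(f^2))\big)$.
The semigroup is called \emph{ultracontractive} if
\[
N(t):=\|P_t\|_{1\to\infty}=\|P_{t/2}\|_{2\to\infty}^2<\infty,\qquad \forall\ t>0 .
\]
Thus $N(t)$ is the essential supremum of the heat kernel. For $\lambda\ge0$ let
\[
\Sub_\lambda:=\big\{u\in\D(L);\ u\ge0,\ u\ne0,\ \ u,Lu\in L^\infty(\mu),\ \ -Lu\le\lambda u\big\}.
\]
Of the following three inequalities the first two are classical, and the third is the subject of this paper.

\begin{defn}
\begin{itemize}
\item[(1)] Let $\mu$ be a probability measure. The \emph{super-Poincar\'e inequality} (SPI) with rate function
$\bSP:(0,\infty)\to[0,\infty)$ is
\begin{equation}\label{SPI}
\mu(f^2)\le s\E(f,f)+\bSP(s)\mu(|f|)^2,\qquad s>0,\ f\in\D(\E).
\end{equation}
\item[(2)] Let $\mu$ be a probability measure. The \emph{super log-Sobolev inequality} (SLSI) with rate function
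$\bSL:(0,\infty)\to[0,\infty)$ is
\begin{equation}\label{SLSI}
\Ent_\mu(f^2)\le s\E(f,f)+\bSL(s)\mu(f^2),\qquad s>0,\ f\in\D(\E).
\end{equation}
\item[(3)] The \emph{uniform super log-Sobolev inequality} (USLSI) with rate function $\bUS:(0,\infty)\to\R$ is
\begin{equation}\label{USLSI}
\log\frac{\|u\|_\infty^2}{\mu(u^2)}\le s\lambda+\bUS(s),\qquad s>0,\ \lambda\ge0,\ u\in\Sub_\lambda .
\end{equation}
\end{itemize}
\end{defn}

To explain the name, take $u>0$ with $\mu(u^2)=1$. Then \eqref{SLSI} compares the means of $\log u^2$ and
$-Lu/u$ under the measure $u^2\mu$, while \eqref{USLSI} compares their suprema.

Davies and Simon \cite{DS} introduced SLSI in order to prove ultracontractivity by the method of Gross \cite{G}.
Ultracontractivity implies SLSI with
\begin{equation}\label{DSconv}
\bSL(s)=\log^+N(s),
\end{equation}
see \cite[Theorem 2.2.3]{Da}. The converse requires an integrability condition on the rate function.
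In terms of SPI, which is due to Wang \cite{W}, this condition is
\begin{equation}\label{intcond}
\int^\infty\frac{\bSP^{-1}(r)}{r}\,dr<\infty,\qquad \bSP^{-1}(r):=\inf\{s>0;\ \bSP(s)\le r\},
\end{equation}
see \cite{W,Wb}. Ultracontractive bounds are equivalent to Faber--Krahn inequalities (Grigor'yan \cite{Gr}) and to
Nash inequalities (Coulhon \cite{Co}), up to constants, when the bound varies regularly enough in $t$.
Recently Chen and Yang \cite{CY} gave explicit conversions between the rate functions of SPI, SLSI and the weak
log-Sobolev inequality. However, what SLSI characterizes is boundedness of $P_t$ from $L^2$ to $L^q$ for all $t>0$ and all finite $q$.
The gap at $q=\infty$ was pointed out again in \cite[Remark 3.19]{PLQR}. There is an obstruction to closing it by inequalities which are monotone in
$\E$: Hermon \cite{H} showed that a bounded change of conductances can change the order of the uniform mixing time of a finite graph.
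\emph{Our aim is to show that USLSI closes this gap for every symmetric Dirichlet form, with an arbitrarily small loss in time.}

To state the main theorem, put (with $\sup\emptyset=0$)
\[
M(\lambda):=\sup_{u\in\Sub_\lambda}\frac{\|u\|_\infty^2}{\mu(u^2)},\qquad
K(s):=\sup_{\lambda\ge0}e^{-s\lambda}M(\lambda),
\]
so that $\log K$ is the optimal rate function in \eqref{USLSI}. By a \emph{lattice seminorm} we mean a homogeneous subadditive
map $\rho$ from classes of measurable functions to $[0,\infty]$ such that $\rho(f)\le\rho(g)$ if $|f|\le|g|$, and
$\rho(f)\le\liminf_n\rho(f_n)$ if $f_n\to f$ a.e. Examples are weighted $L^q$ norms, Orlicz norms, and
$|f(x)|$ for an atom $x$. Define $M_\rho$ and $K_\rho$ as above with $\rho(u)$ in place of $\|u\|_\infty$, and let
$N_\rho(t):=\sup_{\mu(f^2)\le1}\rho(P_{t/2}f)^2$.

\begin{thm}\label{t1}
The following statements hold for every symmetric Dirichlet form.
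\begin{itemize}
\item[(1)] $(P_t)$ is ultracontractive if and only if USLSI holds. More precisely,
\begin{equation}\label{main}
K(t)\le N(t)\le\frac{8t}{t-s}\,K(s),\qquad 0<s<t,
\end{equation}
and therefore
\begin{equation}\label{crit}
\inf\{t>0;\ N(t)<\infty\}=\limsup_{\lambda\to\infty}\frac{\log^+M(\lambda)}{\lambda}.
\end{equation}
\item[(2)] For every lattice seminorm $\rho$, \eqref{main} and \eqref{crit} hold with $K_\rho,N_\rho,M_\rho$ in place of $K,N,M$.
\end{itemize}
\end{thm}

Since \eqref{USLSI} involves only non-negative subsolutions of a stationary equation, it can be handled by comparison
and by optional stopping. Here are two direct consequences.

\begin{cor}\label{c1}
\begin{itemize}
\item[(1)] Let $a\ge1$ be a bounded measurable function, and let $N^a(t)$ be the norm of $e^{taL}$ from $L^1(a^{-1}\mu)$ to $L^\infty$. Then
\[
N^a(t)\le\frac{8t}{t-s}\,\|a\|_\infty N(s),\qquad 0<s<t .
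\]
In particular, ultracontractivity is invariant under time changes whose density is bounded above and away from zero.
\item[(2)] Let $(X_t)$ be an irreducible reversible Markov chain on a finite set, with stationary law $\mu$, relaxation time
$t_{\rm rel}$ and transition density $p_t$ with respect to $\mu$. Put
\[
D_x(t):=\sup_{\lambda\ge0}\ \inf_\tau\ e^{-t\lambda}\sum_{y}\frac{\big(\mathbb E_x[e^{\lambda\tau};X_\tau=y]\big)^2}{\mu(\{y\})},
\]
where $\tau$ runs over bounded stopping times. Then $D_x(t)\le p_t(x,x)\le\frac{8t}{t-s}D_x(s)$ for $0<s<t$.
The times $t_{\rm unif}:=\inf\{t>0;\max_xp_t(x,x)\le2\}$ and $t_{\rm stop}:=\inf\{t>0;\max_xD_x(t)\le2\}$ satisfy
\[
t_{\rm stop}\le t_{\rm unif}\le t_{\rm stop}+t_{\rm rel}\big(4+\log(1+t_{\rm stop}/t_{\rm rel})\big).
\]
\end{itemize}
\end{cor}

For diffusions it is enough to test USLSI on Dirichlet ground states.

\begin{thm}\label{t2}
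Let $\Omega\subset\R^d$, $d\ge2$, be open and connected, and let $\mu=w\,dx$ with $w>0$ and $w,1/w$ locally bounded. Let $\E$ be the closure on
$C_c^\infty(\Omega)$ of $\int A\nabla f\cdot\nabla f\,dx$, where $A$ is measurable, symmetric, locally bounded and
locally uniformly elliptic. For a connected open set $U\Subset\Omega$ let $\lambda(U)$ be the first Dirichlet eigenvalue of $-L$ on $U$, and
$\varphi_U\ge0$ the eigenfunction with $\mu(\varphi_U^2)=1$. Then for $0<s<t$,
\begin{equation}\label{FK}
\sup_Ue^{-t\lambda(U)}\|\varphi_U\|_\infty^2\le N(t)\le\frac{8t}{t-s}\,\sup_Ue^{-s\lambda(U)}\|\varphi_U\|_\infty^2 .
\end{equation}
\end{thm}

The next theorem says what has to be added to the usual SLSI when the Green kernel satisfies the 3G inequality.

\begin{thm}\label{t3}
Let $\mu$ be a probability measure and $\alpha\ge0$. Suppose that $G:=(\alpha-L)^{-1}$ is bounded on $L^2(\mu)$ and has a symmetric kernel
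with values in $(0,\infty]$ such that, for some $\kappa>0$,
\begin{equation}\label{3G}
\frac1{G(x,y)}\le\kappa\Big(\frac1{G(x,z)}+\frac1{G(z,y)}\Big),\qquad x,y,z\in\Omega .
\end{equation}
Then $(P_t)$ is ultracontractive if and only if SLSI holds and there is $\bUI:(0,\infty)\to[0,\infty)$ with
\begin{equation}\label{UI}
\|G\one_A\|_\infty\le s\quad\text{whenever }s>0\text{ and }\mu(A)\le e^{-\bUI(s)} .
\end{equation}
In this case, with $C_1=C_1(\kappa)$ and $C_2=C_2(\kappa,\alpha,\|G\|)$,
\begin{equation}\label{3Grate}
N(C_1s)\le C_2s^{-2}\exp\big(4\bSL(s)+\bUI(s)\big),\qquad 0<s\le1 .
\end{equation}
Conversely, one can take $\bSL$ as in \eqref{DSconv} and $\bUI(s)=\log^+\big(4\|G\|^2s^{-2}N(s)\big)$.
\end{thm}

Finally we return to the operators studied in \cite{DS}. A Schr\"odinger operator $H$ is \emph{intrinsically ultracontractive} (IU) if
the bottom $\lambda_0$ of its spectrum has a normalized eigenfunction $\varphi>0$ and
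$P_tf:=e^{\lambda_0t}\varphi^{-1}e^{-tH}(\varphi f)$ is ultracontractive on $L^2(\varphi^2dx)$.
For a positive continuous probability density $w$ on $(0,\infty)$ we write
\[
m(x):=\int_x^\infty w(z)\,dz,\qquad S(x):=\int_1^x\frac{dz}{w(z)} .
\]

\begin{thm}\label{t4}
The following statements hold.
\begin{itemize}
\item[(1)] Let $w$ be a probability density which is positive and continuous on $[0,\infty)$. The reflecting diffusion with $\mu=w\,dx$ and
$\E(f,f)=\mu(f'^2)$ is ultracontractive if and only if
\begin{equation}\label{1d}
\int_1^\infty\frac{m(x)}{w(x)}\,dx<\infty\qquad\text{and}\qquad\lim_{x\to\infty}m(x)S(x)\log S(x)=0 .
\end{equation}
\item[(2)] Let $d\ge1$ and let $q:[0,\infty)\to[1,\infty)$ be measurable and locally bounded. Define $\delta(r)>0$ by
$\delta(r)\int_{r-\delta(r)}^{r+\delta(r)}q(|z|)\,dz=1$. Then $H=-\Delta+q(|x|)$ on $\R^d$ is IU if and only if
\begin{equation}\label{rad}
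\int_0^\infty\delta(r)\,dr<\infty\qquad\text{and}\qquad\lim_{r\to\infty}\delta(r)^2\int_0^r\frac{dz}{\delta(z)}=0 .
\end{equation}
\end{itemize}
\end{thm}

Let us compare these theorems with earlier work.
\begin{itemize}
\item[(i)] The lower bound in \eqref{main} is elementary, and the content of Theorem \ref{t1} is the upper bound.
Elliptic mean value inequalities have been related to heat kernel bounds on manifolds, under volume growth assumptions and up to constants, by
Li and Wang \cite{LW}. Spectral descriptions of ultracontractivity are also known. They use all eigenfunctions
together with the trace \cite[Section 2.1]{Da}, or all powers of $L$ \cite{BCS}.
Inequality \eqref{USLSI} involves $L$ once and is tested only on bounded non-negative functions. We assume neither
discreteness of the spectrum nor the existence of a heat kernel.

\item[(ii)] The closest result we know is due to Hermon and Peres \cite{HP}. They determined the $L^2$ mixing time of a finite reversible chain by
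hitting times, up to a universal factor, and deduced its robustness under bounded time changes. Theorem \ref{t1} holds on any state space and
loses no constant factor in time. For instance, Corollary \ref{c1}(2) gives $t_{\rm unif}/t_{\rm stop}\to1$ along every sequence of chains with
$t_{\rm rel}=o(t_{\rm unif})$. The proof in \cite{HP} uses the maximal function of the semigroup. We use the maximal function of the
\emph{backward} flow on a short spectral interval.

\item[(iii)] As $\|\varphi_U\|_\infty^2\ge1/\mu(U)$, Theorem \ref{t2} is a version of the Faber--Krahn criterion of \cite{Gr} which needs no
regularity of $N$. It applies to the ground state transform of a Dirichlet Schr\"odinger operator $H$ on any domain in $\R^d$, $d\ge2$,
which has a ground state $\varphi$ and a potential that is locally bounded and bounded from below. Such an $H$ is IU if and only if for each
$s>0$ the normalized ground states $\psi_U$ of $H$ on relatively compact subdomains, with eigenvalues $\lambda_H(U)$, satisfy
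$\psi_U\le C_se^{s\lambda_H(U)}\varphi$.

\item[(iv)] Theorem \ref{t3} combines Theorem \ref{t1} with an estimate of Frazier, Nazarov and Verbitsky \cite{FNV}.
This theorem and Theorem \ref{t4}(1) are counterparts of \cite[Theorem 2.1]{HP}, which treats finite trees.
The first condition in \eqref{1d} is Feller's entrance condition, and the second is of the type found by Bobkov and G\"otze \cite{BG}.

\item[(v)] The function $\delta$ is Otelbaev's function. Adding a constant reduces any $q$ bounded from below to the case $q\ge1$.
Sufficient conditions for IU under regularity or growth assumptions, which also cover non-radial potentials lying between radial ones, are given in
\cite{DS,AT,SMH}. Our explicit criterion is limited to radial potentials, but allows arbitrary oscillation.
If $q$ is non-decreasing, then $\delta$ is non-increasing on $[1,\infty)$ and $(2q(r+1))^{-1/2}\le\delta(r)\le q(r)^{-1/2}$ there, so
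\eqref{rad} reduces to the familiar test $\int^\infty q^{-1/2}dr<\infty$.
\end{itemize}

The examples below show that the factor in \eqref{main}, the symmetry assumption and the second condition in \eqref{rad} are all needed.

\begin{example}\label{ex}
\begin{itemize}
\item[(1)] Let $\mu$ be the uniform measure on $\{0,1\}^{\mathbb N}$ and $\Pi_j$ the conditional expectation given the first $j$ coordinates.
For the hierarchical Laplacian $-L=\sum_{j\ge0}(I-\Pi_j)$ and $s=\log2$,
\[
K(s)\le24,\qquad N(t)\ge\frac1{2(t-s)}\quad(t>s).
\]
So the factor $t/(t-s)$ in \eqref{main} has the optimal order as $t\downarrow s$.

\item[(2)] The non-symmetric generator $L=d/dx$ on $\R/\mathbb Z$ has $M(\lambda)\le1+2\lambda$, but its semigroup is not ultracontractive.

\item[(3)] Given $\varepsilon_j\in[0,1]$, define $q$ by $q(r(\theta))=\eta(\theta)^{-2}$ for $\theta\ge0$, where
\[
\eta(\theta):=\frac14\Big((1+\theta)^{-3/4}+\sum_{j\ge1}\varepsilon_j2^{-j/2}e^{-|\theta-2^j|}\Big),\qquad
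r(\theta):=\int_0^\theta\eta .
\]
The first condition in \eqref{rad} always holds, and $H$ is IU if and only if $\varepsilon_j\to0$.
For $\varepsilon_j=j^{-1/2}$ the operator is IU, although no SPI rate function of its ground state transform satisfies \eqref{intcond}.
\end{itemize}
\end{example}

\section{Proof of Main Theorems}

We prepare six lemmas, of which the first two give Theorem \ref{t1}. Besides $\Sub_\lambda$ we use the class
\[
\Sub_\lambda^*:=\big\{u\in L^2(\mu);\ 0\le u\le e^{\lambda\tau}P_\tau u\ \text{ for all }\tau>0\big\}.
\]
It contains $\Sub_\lambda$, because $\frac d{d\tau}e^{\lambda\tau}P_\tau u=e^{\lambda\tau}P_\tau(Lu+\lambda u)\ge0$ for $u\in\Sub_\lambda$.
We write $G_\alpha:=(\alpha-L)^{-1}$.

\begin{lemma}\label{l1}
Let $b\ge0$, $h>0$ and $\lambda:=b+4h/3$. If $f$ lies in the spectral subspace of $-L$ for the interval $[b,b+h]$, then there is
$u\in\Sub_\lambda^*$ with $|f|\le u$ and $\mu(u^2)\le2\mu(f^2)$.
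\end{lemma}

\begin{proof}
On this subspace $B:=\lambda+L$ is bounded and self-adjoint, with spectrum in $[h/3,4h/3]$. Put
\[
F_r:=e^{-rB}f\quad(r\ge0),\qquad u:=\sup_{r\in\mathbb Q,\ r\ge0}|F_r| .
\]
Then $u\ge|f|$. Since $r\mapsto F_r$ is continuous in $L^2(\mu)$, we have $|F_r|\le u$ a.e.\ for each real $r\ge0$.

The map $r\mapsto F_r^2$ is continuously differentiable in $L^1(\mu)$ and tends to $0$ at infinity. Hence
$u^2\le2\int_0^\infty|F_r|\,|BF_r|\,dr$ a.e. By the spectral theorem,
\[
\int_0^\infty\|F_r\|_2^2\,dr=\frac12\mu(fB^{-1}f)\le\frac3{2h}\mu(f^2),\qquad
\int_0^\infty\|BF_r\|_2^2\,dr=\frac12\mu(fBf)\le\frac{2h}3\mu(f^2).
\]
The Cauchy--Schwarz inequality now gives $\mu(u^2)\le2\mu(f^2)$.

Finally $F_r=e^{\lambda\tau}P_\tau F_{r+\tau}$ for $r\ge0$ and $\tau>0$. As $P_\tau$ preserves positivity, $|F_r|\le e^{\lambda\tau}P_\tau u$.
Taking the supremum over $r$ we get $u\in\Sub_\lambda^*$.
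\end{proof}

This majorant is not yet known to be bounded, and truncation destroys the subsolution property. The next lemma overcomes this.

\begin{lemma}\label{l2}
Let $\rho$ be a lattice seminorm with $K_\rho(s)<\infty$. Then
\[
\rho(u)^2\le K_\rho(s)e^{s\lambda}\mu(u^2),\qquad\lambda\ge0,\ u\in\Sub_\lambda^* .
\]
\end{lemma}

\begin{proof}
Fix $\lambda'>\lambda$ and $\alpha>0$. Set $T:=(\alpha+\lambda')G_\alpha$ and $Q(v):=\mu(v^2)-\mu(vTv)$.
Integrating $P_\tau u\ge e^{-\lambda\tau}u$ against $e^{-\alpha\tau}d\tau$ gives
\begin{equation}\label{strict}
Tu\ge(1+\gamma)u,\qquad\gamma:=\frac{\lambda'-\lambda}{\alpha+\lambda}>0 .
\end{equation}

{\bf Step 1.} We claim that
\begin{equation}\label{min}
Q(v)-Q(u)\ge\gamma\|u-v\|_2^2\qquad\text{if }0\le v\le u .
\end{equation}
Write $v=gu$ with $0\le g\le1$. Suppose first that $g=\sum_ic_i\one_{E_i}$ for a finite partition $(E_i)$ of $\Omega$.
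The numbers $a_{ij}:=\mu\big(u\one_{E_i}T(u\one_{E_j})\big)$ are non-negative and symmetric, so
\[
\mu(vTv)=\sum_{i,j}c_ic_ja_{ij}\le\sum_{i,j}c_i^2a_{ij}=\mu(g^2u\,Tu).
\]
By uniform approximation, $\mu(vTv)\le\mu(g^2u\,Tu)$ for every $g$. Together with \eqref{strict} this yields
\[
Q(v)-Q(u)\ge\mu\big((1-g^2)u(Tu-u)\big)\ge\gamma\mu(u^2-v^2)\ge\gamma\|u-v\|_2^2 .
\]

{\bf Step 2.} Fix $n\ge1$. Define $z_0:=u\wedge n$ and $z_{j+1}:=z_j\wedge Tz_j$. With $y:=z_j-z_{j+1}=(z_j-Tz_j)_+$ we have
\[
Q(z_{j+1})=Q(z_j)-2\mu\big(y(z_j-Tz_j)\big)+Q(y)=Q(z_j)-\mu(y^2)-\mu(yTy)\le Q(z_j).
\]
The sequence $(z_j)$ is non-negative and decreasing, so it converges in $L^2(\mu)$ to a function $v_n$ with
\[
0\le v_n\le u\wedge n,\qquad v_n\le Tv_n,\qquad Q(v_n)\le Q(u\wedge n).
\]
Since $Q(u\wedge n)\to Q(u)$, it follows from \eqref{min} that $v_n\to u$ in $L^2(\mu)$.

{\bf Step 3.} The function $u_n:=Tv_n\in\D(L)$ is non-negative and bounded. Moreover
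\[
-Lu_n=(\alpha+\lambda')v_n-\alpha u_n\le\lambda'u_n ,
\]
and $Lu_n$ is bounded. Thus $u_n\in\Sub_{\lambda'}\cup\{0\}$, and
\[
\rho(v_n)^2\le\rho(u_n)^2\le K_\rho(s)e^{s\lambda'}\mu(u_n^2)\le K_\rho(s)e^{s\lambda'}(1+\lambda'/\alpha)^2\mu(u^2).
\]
Let $n\to\infty$ along a subsequence on which $v_n\to u$ a.e. Then let $\alpha\to\infty$ and $\lambda'\downarrow\lambda$.
\end{proof}

For Theorem \ref{t2} we use the following result of Dal Maso and Malusa \cite{DM}. Let $O\subset\R^d$, $d\ge2$, be a bounded domain, let $A$ be
symmetric, bounded and uniformly elliptic on $O$, and let $\nu$ be a non-negative Radon measure on $O$ which does not charge polar sets. Then there are open
sets $O_n\subset O$ with this property: for every $f\in H^{-1}(O)$, the solutions $v_n\in H_0^1(O_n)$ of $-{\rm div}(A\nabla v_n)=f$, extended by
zero, converge weakly in $H^1_0(O)$ to the solution $v\in H_0^1(O)\cap L^2(\nu)$ of $-{\rm div}(A\nabla v)+\nu v=f$.

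\begin{lemma}\label{l3}
In the setting of Theorem \ref{t2}, let $O\Subset\Omega$ be open and connected, and let $K^O$ be the function $K$ of the Dirichlet problem on $O$. Then
\[
K^O(s)\le K'(s):=\sup_Ue^{-s\lambda(U)}\|\varphi_U\|_\infty^2,\qquad s>0 .
\]
\end{lemma}

\begin{proof}
In this proof $L$, $G_\alpha$ and $\Sub_\lambda$ refer to $O$. We must show that $\|u\|_\infty^2\le K'(s)e^{s\lambda}\mu(u^2)$ for $u\in\Sub_\lambda$.
The functions $\alpha G_\alpha u$ belong to $\Sub_\lambda$, are continuous and strictly positive in $O$, and tend to $u$ in $L^2$ as $\alpha\to\infty$.
So we may assume that $u$ is continuous and strictly positive, with $\mu(u^2)=1$.

Then $W:=\lambda+Lu/u$ is non-negative and locally bounded, $\mu(Wu^2)<\infty$, and $(-L+W)u=\lambda u$.
The operator $R:=(-L+W)^{-1}$ is compact and self-adjoint on $L^2(O;\mu)$. By the Harnack inequality its largest eigenvalue is simple and
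has a positive eigenfunction. As $u>0$, this eigenvalue is $1/\lambda$ and the eigenfunction is $u$.

Take the sets $O_n$ given by \cite{DM} for $\nu=W\mu$, and let $R_n$ be the inverse of $-L$ with Dirichlet conditions on $O_n$, extended by zero.
By Rellich's theorem, $R_n\to R$ strongly on $L^2(O;\mu)$, and all the operators $R_n-R$ map the unit ball into one compact set. Hence
$\|R_n-R\|^2=\|(R_n-R)^2\|\to0$. For large $n$ the largest eigenvalue of $R_n$ is therefore simple, so its eigenfunction is $\varphi_{U_n}$ for a
component $U_n$ of $O_n$. Moreover $\lambda(U_n)\to\lambda$ and $\varphi_{U_n}\to u$ in $L^2$. Thus
$\|u\|_\infty^2\le\liminf_n\|\varphi_{U_n}\|_\infty^2\le K'(s)e^{s\lambda}$.
\end{proof}

For Theorem \ref{t3} we use \cite[Theorem 3.1]{FNV}. Let $\omega$ be a $\sigma$-finite measure, let $G(x,y)\in(0,\infty]$ be a symmetric kernel satisfying
\eqref{3G}, and let $Tf:=\int G(\cdot,y)f(y)\,\omega(dy)$. If $\|T\|_{L^2(\omega)\to L^2(\omega)}\le1/2$, then
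\begin{equation}\label{FNV}
\sum_{j\ge0}T^j1\le\exp(c_\kappa T1).
\end{equation}
The constant obtained there depends only on $\kappa$ and on the upper bound for $\|T\|$.

\begin{lemma}\label{l4}
In the setting of Theorem \ref{t3}, SLSI and \eqref{UI} imply
\[
K(c_1s)\le c_2s^{-2}\exp\big(4\bSL(s)+\bUI(s)\big),\qquad0<s\le1,
\]
where $c_1=c_1(\kappa)$ and $c_2=c_2(\kappa,\alpha,\|G\|)$.
\end{lemma}

\begin{proof}
Let $u\in\Sub_\lambda$ with $\mu(u^2)=1$. Put $\Lambda:=1+\alpha+\lambda$, $\E_\alpha(f,g):=\E(f,g)+\alpha\mu(fg)$ and
\[
\ell:=4\bSL(s)+\bUI(s)+32s\Lambda+2\log^+(8\|G\|\Lambda),\qquad A:=\{u>e^{\ell/2}\}.
\]
Then $\mu(A)\le e^{-\ell}$. We will use the following consequence of Jensen's inequality:
\begin{equation}\label{jensen}
\Ent_\mu(g^2)\ge\mu(g^2)\log\frac1{\mu(g\ne0)} .
\end{equation}

{\bf Step 1.} Let $f\in\D(\E)$ with $\mu(f^2)=1$, and let $g:=(|f|-e^{\ell/4})_+$. Then $\mu(g\ne0)\le e^{-\ell/2}$ and $\E(g,g)\le\E(f,f)$.
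Since $\bSL(s)\le\ell/4$, \eqref{SLSI} and \eqref{jensen} give $\mu(g^2)\le4s\E(f,f)/\ell$. Using $1\le\|G\|\E_\alpha(f,f)$, we obtain
\[
\mu(\one_Af^2)\le2\mu(g^2)+2e^{\ell/2}\mu(A)\le\Big(\frac{8s}\ell+2\|G\|e^{-\ell/2}\Big)\E_\alpha(f,f)\le\frac{\E_\alpha(f,f)}{2\Lambda}.
\]
So $\|\one_AG\one_A\|=\|\one_AG^{1/2}\|^2\le1/(2\Lambda)$. In other words, $Tf:=\Lambda G(\one_Af)$ has norm at most $1/2$ on $L^2(\omega)$, where
$\omega:=\Lambda\one_A\mu$.

{\bf Step 2.} The function $\psi:=(u-Tu-e^{\ell/2})_+\in\D(\E)$ vanishes outside $A$. By the Markov property of $\E$,
\[
\E_\alpha(\psi,\psi)\le\E_\alpha(u-Tu,\psi)=\mu\big(\psi\,(\alpha u-Lu-\Lambda\one_Au)\big)\le0 .
\]
Hence $\psi=0$, that is, $u\le e^{\ell/2}+Tu$. We iterate this inequality. As $T^ju\to0$ in $L^2(\mu)$ by Step 1, \eqref{FNV} and \eqref{UI} give
\[
\log\|u\|_\infty^2\le\ell+2c_\kappa\|T1\|_\infty\le\ell+2c_\kappa s\Lambda .
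\]
Since $\log\Lambda\le s\Lambda+\log(1/s)$, the lemma follows with $c_1=34+2c_\kappa$.
\end{proof}

The barrier in the next lemma comes from the classical Riccati method of oscillation theory.

\begin{lemma}\label{l5}
Let $w$ be a positive continuous probability density on $(0,\infty)$ and $\mu=w\,dx$. Let $\E$ be the closure of $\mu(f'^2)$ on Lipschitz functions with bounded support.
\begin{itemize}
\item[(1)] If $(P_t)$ is ultracontractive, then \eqref{1d} holds.
\item[(2)] Suppose that \eqref{1d} holds and that, for some $c>0$,
\begin{equation}\label{loc}
\sup_{(0,1]}u\le c(1+\lambda)^c\|u\|_2,\qquad\lambda\ge0,\ u\in\Sub_\lambda .
\end{equation}
Then $\log^+M(\lambda)=o(\lambda)$ as $\lambda\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
As $w$ is integrable, $S(\infty)=\infty$, and Lipschitz functions which are constant near infinity belong to $\D(\E)$.
Put $B(x):=\sup_{z\ge x}m(z)S(z)$. By Fubini's theorem,
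\begin{equation}\label{fub}
\int_x^\infty\frac{m^2}w\,dz=2\int_x^\infty\big(S(z)-S(x)\big)m(z)w(z)\,dz\le2B(x)m(x),\qquad x\ge1 .
\end{equation}

(1) For $x>1$ choose $x'$ with $S(x')=S(x)/2$, and let $g_x:=(2S/S(x)-1)_+\wedge1$. Then
\begin{equation}\label{test}
\E(g_x,g_x)=\frac2{S(x)},\qquad\mu(g_x^2)\ge m(x),\qquad\mu(g_x\ne0)=m(x').
\end{equation}
By \eqref{DSconv} the SLSI holds, so \eqref{jensen} gives
\[
m(x)S(x)\Big(\log\frac1{m(x')}-\bSL(s)\Big)\le2s,\qquad s>0 .
\]
It follows first that $mS\to0$ at infinity. Hence $m(x')\le1/S(x)$ for large $x$, and the same inequality yields
$\limsup_{x\to\infty}mS\log S\le2s$. As $s$ is arbitrary, this is the second condition in \eqref{1d}.

Next let $f_n$ vanish on $(0,1]$ and satisfy $wf_n'=\min\{m(1)-m,(m-m(n))_+\}$ on $[1,\infty)$. Then $f_n\in\D(L)$ and $|Lf_n|\le1$.
By \eqref{fub}, $\mu(f_n)=\int_1^\infty f_n'm\,dz\le2B(1)<\infty$. From $f_n=P_1f_n-\int_0^1P_rLf_n\,dr$ we get
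$\|f_n\|_\infty\le2B(1)N(1)+1$. Letting $n\to\infty$ gives the first condition in \eqref{1d}.

(2) Fix $\varepsilon>0$ and define $R=R(\lambda)>1$ by $S(R)=e^{\varepsilon\lambda}$. By \eqref{1d}, for all large $\lambda$,
\[
8\lambda B(R)\le1,\qquad\int_R^\infty\frac mw\,dz\le\varepsilon .
\]
For $x\ge R$ put
\[
y(x):=\lambda m(x)+4\lambda^2\int_x^\infty\frac{m^2}w\,dz,\qquad v(x):=\exp\Big(\int_R^x\frac yw\,dz\Big).
\]
By \eqref{fub}, $y\le2\lambda m$. Hence $1\le v\le e^{2\varepsilon\lambda}$ and $(wv')'=(y'+y^2/w)v\le-\lambda wv$.

Let $u\in\Sub_\lambda$ with $\mu(u^2)=1$. Testing $Lu$ against approximations of $\one_{[x,\infty)}$ shows that
$w(x)u'(x)=-\int_x^\infty wLu\,dz$. So $(wu')'\ge-\lambda wu$, and $wu'\to0$ at infinity. The Wronskian $w(u'v-uv')$ is therefore non-decreasing on
$[R,\infty)$ and tends to $0$. Thus it is non-positive, and $u\le u(R)v$ on $[R,\infty)$.
On $[1,R]$ we have $|u-u(1)|^2\le S(R)\E(u,u)\le\lambda e^{\varepsilon\lambda}$. Together with \eqref{loc} this gives
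\[
\|u\|_\infty\le e^{2\varepsilon\lambda}\big(c(1+\lambda)^c+\lambda^{1/2}e^{\varepsilon\lambda/2}\big).
\]
Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

The last lemma collects estimates which are essentially classical. Part (1) is a form of Molchanov's criterion. Part (2) rests on Otelbaev's
comparison between $\delta$ and the diagonal of the Green function. We write $f\asymp g$ if $f/g$ is bounded above and away from zero.

\begin{lemma}\label{l6}
In the setting of Theorem \ref{t4}(2), let $k(r):=\int_0^rdz/\delta(z)$.
\begin{itemize}
\item[(1)] $H$ has compact resolvent if and only if $\delta(r)\to0$ as $r\to\infty$.
\item[(2)] In this case, let $w(r):=|\mathbb S^{d-1}|r^{d-1}\varphi(r)^2$, where $\varphi$ is the normalized positive ground state, which is radial. Then there is $c>0$ such that for large $r$,
\begin{equation}\label{dict}
w(r)S(r)\asymp\delta(r),\qquad\log S(r)\asymp k(r),\qquad c\,\delta(r)^2\le m(r)S(r)\le c^{-1}\sup_{z\ge r}\delta(z)^2 .
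\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Since $q\ge1$, we have $\delta<1$. Also $\delta$ is $1$-Lipschitz, because none of the intervals $[r-\delta(r),r+\delta(r)]$ can strictly contain another.
If $b\ge\delta(r)$ and $J=[r-b,r+b]\subset[0,\infty)$, then $\int_Jq\ge1/b$. So for $f\in H^1(J)$,
\begin{equation}\label{ot1}
\sup_Jf^2\le2\min_Jf^2+4b\int_Jf'^2\le4b\int_J(f'^2+qf^2).
\end{equation}
For $r\ge2$ the function $f_r(z):=(1-|z-r|/\delta(r))_+$ satisfies
\begin{equation}\label{ot2}
\int(f_r'^2+qf_r^2)\le\frac3{\delta(r)},\qquad\int f_r^2=\frac23\delta(r).
\end{equation}
Note that the weight $z^{d-1}$ varies by a bounded factor on subintervals of $[1,\infty)$ of length at most $2$.

(1) If $\delta$ does not tend to $0$, then \eqref{ot2} gives infinitely many radial functions with disjoint supports and bounded Rayleigh quotients.
So the resolvent is not compact. Conversely, let $R\ge1$ and $b:=\sup_{r\ge R}\delta(r)$. Cut $[R,\infty)$ into intervals of length $2b$ and apply
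\eqref{ot1} along each ray. This gives $\int_{|x|>R}f^2\le c_1b^2\int(|\nabla f|^2+qf^2)$ with $c_1=c_1(d)$. If $\delta\to0$, compactness follows from Rellich's theorem.

(2) Let $g:=wS$ and $r\ge2$. As $S(\infty)=\infty$, the number $1/S(r)$ is the infimum of $\int_1^\infty h'^2w$ over Lipschitz functions $h$ with bounded
support, $h(1)=0$ and $h(r)=1$. Substituting $f=h\varphi/\varphi(r)$, we get
\[
\frac1{g(r)}=\inf_{f(1)=0,\ f(r)=1}\int_1^\infty\big(f'^2+(q-\lambda_0)f^2\big)\Big(\frac zr\Big)^{d-1}dz .
\]
Let $\lambda_1$ be the infimum of the Rayleigh quotient of $H$ over functions vanishing on the unit ball. It is attained and $\lambda_0$ is simple, so
$\lambda_1>\lambda_0>0$. Hence deleting $\lambda_0$ from the last integral increases it by a factor at most $\lambda_1/(\lambda_1-\lambda_0)$.
Now \eqref{ot1} with $b=\delta(r)$ and \eqref{ot2} show that $g\asymp\delta$ on $[2,\infty)$.

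The function $\sigma:=\log S$ satisfies $\sigma'=1/g$, so $\sigma\asymp k$ for large $r$. Finally,
\[
m(r)S(r)=\int_r^\infty g(z)e^{\sigma(r)-\sigma(z)}dz=\int_r^\infty g(z)^2e^{\sigma(r)-\sigma(z)}d\sigma(z).
\]
The second integral is at most $\sup_{z\ge r}g(z)^2$. On $[r,r+\delta(r)/2]$ we have $g\asymp\delta(r)$, and $\sigma-\sigma(r)$ is bounded uniformly in $r$.
So the first integral is at least $c\,\delta(r)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
It suffices to prove (2). If $u\in\Sub_\lambda$, then $u\le e^{\lambda t/2}P_{t/2}u$. Hence $\rho(u)^2\le e^{\lambda t}N_\rho(t)\mu(u^2)$, which means
$K_\rho(t)\le N_\rho(t)$.

Now let $0<s<t$ with $K_\rho(s)<\infty$, and put $h:=3/(4t)$ and $\theta:=(t-s)/t$. Given $f\in L^2(\mu)$, let $f_j$ be its spectral projection for $-L$ on
$[jh,(j+1)h)$, $j\ge0$. We apply Lemma \ref{l1} to $P_{t/2}f_j$, and then Lemma \ref{l2} to its majorant. This gives
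\[
\rho(P_{t/2}f_j)^2\le2K_\rho(s)e^{s(j+4/3)h}e^{-tjh}\mu(f_j^2)=2K_\rho(s)e^{1-\theta}e^{-3\theta j/4}\mu(f_j^2).
\]
A subsequence of the partial sums of $\sum_jP_{t/2}f_j$ converges a.e.\ to $P_{t/2}f$, so $\rho(P_{t/2}f)\le\sum_j\rho(P_{t/2}f_j)$.
By the Cauchy--Schwarz inequality and $1-e^{-x}\ge xe^{-x}$,
\[
\rho(P_{t/2}f)^2\le\frac{2e^{1-\theta}}{1-e^{-3\theta/4}}K_\rho(s)\mu(f^2)\le\frac{8e}{3\theta}K_\rho(s)\mu(f^2)\le\frac8\theta K_\rho(s)\mu(f^2).
\]
This proves \eqref{main}. Consequently $\inf\{t;N_\rho(t)<\infty\}=\inf\{s;K_\rho(s)<\infty\}$. Since $M_\rho$ is non-decreasing, the latter number equals the
right-hand side of \eqref{crit}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
(1) The operator $aL$ with domain $\D(L)$ is the generator of $\E$ on $L^2(a^{-1}\mu)$. If $u\ge0$ and $-aLu\le\lambda u$, then $-Lu\le\lambda u$. Hence
\[
\|u\|_\infty^2\le N(s)e^{s\lambda}\mu(u^2)\le\|a\|_\infty N(s)e^{s\lambda}\mu(a^{-1}u^2).
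\]
It remains to apply \eqref{main} to $aL$. A constant rescaling of time reduces the last assertion to the case $a\ge1$.

(2) Take $\rho(f)=|f(x)|$, so that $N_\rho(t)=p_t(x,x)$. The choice $\tau=t/2$ gives $D_x(t)\le p_t(x,x)$. For $u\in\Sub_\lambda$ the process
$e^{\lambda t}u(X_t)$ is a submartingale, so $u(x)\le\mathbb E_x[e^{\lambda\tau}u(X_\tau)]$. By the Cauchy--Schwarz inequality,
$K_\rho(s)\le D_x(s)$, and Theorem \ref{t1}(2) gives the upper bound for $p_t(x,x)$.

In particular $t_{\rm stop}\le t_{\rm unif}$. For $s>t_{\rm stop}$ and $t=s+t_{\rm rel}$ we have $p_t(x,x)\le16(1+s/t_{\rm rel})$. The spectral gap gives
$p_{t+r}(x,x)\le1+e^{-r/t_{\rm rel}}p_t(x,x)$. Choose $r=t_{\rm rel}\log\big(16(1+s/t_{\rm rel})\big)$ and let $s\downarrow t_{\rm stop}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2} and Theorem \ref{t3}]
By domain monotonicity, $\varphi_U\le e^{\lambda(U)t/2}P_{t/2}\varphi_U$, which gives the lower bound in \eqref{FK}. By Lemma \ref{l3} and Theorem \ref{t1},
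the upper bound holds for the Dirichlet semigroup of each connected open set $O\Subset\Omega$. These semigroups increase to $P_t$ along an exhaustion of
$\Omega$, and Theorem \ref{t2} follows.

In Theorem \ref{t3}, sufficiency and \eqref{3Grate} follow from Lemma \ref{l4} and $N(2c_1s)\le16K(c_1s)$. Conversely, ultracontractivity gives SLSI by
\eqref{DSconv}. It also gives \eqref{UI} with the stated rate function, because
\[
G\one_A=\int_0^{s/2}e^{-\alpha r}P_r\one_A\,dr+e^{-\alpha s/2}P_{s/2}G\one_A\le\frac s2+N(s)^{1/2}\|G\|\mu(A)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
(1) As $w$ is bounded away from zero on $[0,1]$, we have $\sup_{[0,1]}u^2\le c\big(\mu(u^2)+\E(u,u)\big)$. Since $\E(u,u)\le\lambda\mu(u^2)$ on $\Sub_\lambda$,
\eqref{loc} holds. The assertion follows from Lemma \ref{l5} and \eqref{crit}.

(2) If $H$ is IU, then $e^{-tH}$ is Hilbert--Schmidt. If \eqref{rad} holds, then $\delta\to0$. So by Lemma \ref{l6}(1) we may assume in both
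directions that the resolvent is compact. The restriction of $P_t$ to radial functions is the semigroup of Lemma \ref{l5}, with $w$ as in Lemma \ref{l6}(2).
We have $\int_1^\infty m/w=\int_1^\infty wS$, so \eqref{dict} shows that \eqref{1d} and \eqref{rad} are equivalent. Necessity now follows from Lemma \ref{l5}(1).

For sufficiency, comparison with the free heat semigroup gives
\begin{equation}\label{free}
|P_tf|\le e^{\lambda_0t}(8\pi t)^{-d/4}\|f\|_{L^2(\varphi^2dx)}\,\varphi^{-1}.
\end{equation}
Inserting this in $u\le e^{\lambda t}P_tu$ with $t=1/(\lambda+\lambda_0)$, we obtain \eqref{loc}. By Lemma \ref{l5}(2) and \eqref{crit}, $P_t$ maps radial
functions in $L^1(\varphi^2dx)$ to bounded functions. The ground state decays exponentially because the spectrum is discrete. So $\varphi^{-1}$ is a radial
function in $L^1(\varphi^2dx)$. Applying $P_t$ to \eqref{free} now shows that $P_{2t}$ is bounded from $L^2(\varphi^2dx)$ to $L^\infty$ for every $t>0$.
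\end{proof}

\begin{proof}[Proof of Examples \ref{ex}]
(1) The operator $-L$ is translation invariant. Its eigenvalues are $0$, which is simple, and $j\ge1$ with multiplicity $2^{j-1}$. Hence
$N(t)=1+\sum_{j\ge1}2^{j-1}e^{-jt}\ge1/(2(t-s))$.

Let $u\in\Sub_\lambda$ with $\mu(u^2)=1$, and take integers $l\ge n$ with $\lambda+1\le n<\lambda+2$. Since $\Pi_l$ commutes with $L$,
\[
\sum_{j<l}(\Pi_lu-\Pi_ju)=-L\Pi_lu\le\lambda\Pi_lu .
\]
At a maximum point of $\Pi_lu$ all summands are non-negative. Keeping those with $j<n$, we get
\[
\|\Pi_lu\|_\infty\le(n-\lambda)\|\Pi_lu\|_\infty\le\sum_{j<n}\|\Pi_ju\|_\infty\le\sum_{j<n}2^{j/2}\le\frac{2^{n/2}}{\sqrt2-1}.
\]
Letting $l\to\infty$ gives $\|u\|_\infty^2\le24\cdot2^\lambda$.

(2) If $u\ge0$ and $-u'\le\lambda u$, then $u(x+z)\ge e^{-\lambda z}u(x)$ for $z\in[0,1]$. So $\mu(u^2)\ge\|u\|_\infty^2/(1+2\lambda)$. The semigroup consists
of translations, which are not bounded from $L^1$ to $L^\infty$.

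(3) We have $0<\eta\le1$, $|\eta'|\le\eta$ and $r(\infty)=\infty$. Thus $q^{-1/2}$ is $1$-Lipschitz, and the definition of $\delta$ gives
$q^{-1/2}/4\le\delta\le q^{-1/2}$. Hence $\delta(r(\theta))\asymp\eta(\theta)$ and $k(r(\theta))\asymp\theta$. The conditions \eqref{rad} become
$\int_0^\infty\eta^2d\theta<\infty$ and $\theta\eta(\theta)^2\to0$. The first always holds, and the second holds exactly when $\varepsilon_j\to0$.

Let $\varepsilon_j=j^{-1/2}$ and $x=r(2^j)$ with $j$ large. Apply \eqref{SPI} to the radial function $g_x$ of \eqref{test}. As in the proof of Lemma \ref{l5}(1),
$\mu(g_x)^2\le m(x')\mu(g_x^2)\le\mu(g_x^2)/S(x)$. So $\bSP(s)\le S(x)/2$ forces $s\ge m(x)S(x)/4$. By \eqref{dict} there is $c>0$ such that, for all large $j$,
\[
\bSP^{-1}(e^\theta)\ge\frac{c}{j2^j}\qquad\text{whenever }\theta\le c2^j .
\]
Since $\sum_j1/j=\infty$, the integral in \eqref{intcond} diverges.
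\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} B. Alziary and P. Tak\'a\v c.
\newblock Intrinsic ultracontractivity of a Schr\"odinger semigroup in $\R^N$.
\newblock {\em J. Funct. Anal.}, 256: 4095--4127, 2009.

\bibitem{BCS} A. Bendikov, T. Coulhon and L. Saloff-Coste.
\newblock Ultracontractivity and embedding into $L^\infty$.
\newblock {\em Math. Ann.}, 337: 817--853, 2007.

\bibitem{BG} S. G. Bobkov and F. G\"otze.
\newblock Exponential integrability and transportation cost related to logarithmic Sobolev inequalities.
\newblock {\em J. Funct. Anal.}, 163: 1--28, 1999.

\bibitem{CY} X. Chen and Q. Yang.
\newblock A note on the equivalence of super-Poincar\'e inequality.
\newblock arXiv:2605.07411, 2026.

\bibitem{Co} T. Coulhon.
\newblock Ultracontractivity and Nash type inequalities.
\newblock {\em J. Funct. Anal.}, 141: 510--539, 1996.

\bibitem{DM} G. Dal Maso and A. Malusa.
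\newblock Approximation of relaxed Dirichlet problems by boundary value problems in perforated domains.
\newblock {\em Proc. Roy. Soc. Edinburgh Sect. A}, 125: 99--114, 1995.

\bibitem{Da} E. B. Davies.
\newblock {\em Heat Kernels and Spectral Theory}.
\newblock Cambridge University Press, Cambridge, 1989.

\bibitem{DS} E. B. Davies and B. Simon.
\newblock Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians.
\newblock {\em J. Funct. Anal.}, 59: 335--395, 1984.

\bibitem{PLQR} A. de Pablo, D. Lee, F. Quir\'os and J. Ruiz-Cases.
\newblock Gradual smoothing: strong hypercontractivity and logarithmic Sobolev inequalities.
\newblock arXiv:2602.19650, 2026.

\bibitem{FNV} M. Frazier, F. Nazarov and I. E. Verbitsky.
\newblock Global estimates for kernels of Neumann series and Green's functions.
\newblock {\em J. Lond. Math. Soc.}, 90: 903--918, 2014. arXiv:1403.3945.

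\bibitem{Gr} A. Grigor'yan.
\newblock Heat kernel upper bounds on a complete non-compact manifold.
\newblock {\em Rev. Mat. Iberoam.}, 10: 395--452, 1994.

\bibitem{G} L. Gross.
\newblock Logarithmic Sobolev inequalities.
\newblock {\em Amer. J. Math.}, 97: 1061--1083, 1975.

\bibitem{H} J. Hermon.
\newblock On sensitivity of uniform mixing times.
\newblock {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 54: 234--248, 2018.

\bibitem{HP} J. Hermon and Y. Peres.
\newblock A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities.
\newblock {\em Probab. Theory Relat. Fields}, 170: 769--800, 2018. arXiv:1609.07557.

\bibitem{LW} P. Li and J. Wang.
\newblock Mean value inequalities.
\newblock {\em Indiana Univ. Math. J.}, 48: 1257--1283, 1999.

\bibitem{SMH} C. Schwerdt, A. Mill and D. Hundertmark.
\newblock Intrinsic ultracontractivity for a class of Schr\"odinger semigroups in $L^2(\R^n)$ by logarithmic Sobolev inequalities.
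\newblock arXiv:2602.04685, 2026.

\bibitem{W} F.-Y. Wang.
\newblock Functional inequalities for empty essential spectrum.
\newblock {\em J. Funct. Anal.}, 170: 219--245, 2000.

\bibitem{Wb} F.-Y. Wang.
\newblock {\em Functional Inequalities, Markov Semigroups and Spectral Theory}.
\newblock Science Press, Beijing/New York, 2005.

\end{thebibliography}

\end{document}
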